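# Community detection in the hypergraph stochastic block model with a helpful adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider weak recovery in the two-community $r$-uniform hypergraph stochastic block model (HSBM) after a monotone adversary has edited the hypergraph in favor of the planted communities. For graphs, Moitra, Perry and Wein showed that such help can make recovery harder, but the shift they obtain vanishes as the expected degree $d$ grows.

We prove that a monotone adversary raises the critical degree by a constant factor. This holds for every $r\ge2$, for assortative and disassortative models with positive hyperedge rates, and whether or not the Kesten-Stigum (KS) threshold is tight. The factor stays bounded away from $1$ as $d\to\infty$, which to our knowledge is new even for graphs. The proof compares two models directly and does not need to locate either threshold.

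We also show that the recovery condition of Gu and Pandey survives every monotone adversary. As a result, at large degree the threshold with an adversary is strictly above the KS threshold for $r\le6$ and strictly below it for $r\ge7$. In this regime the adversary gains at most a factor $1+O(2^{-r/2})$.

## 1 Introduction

### 1.1 Hypergraph stochastic block model

The model $\mathrm{HSBM}(n,r,a,b)$ consists of i.i.d. uniform labels $X_i\in\{\pm1\}$ on $V=[n]$ and a random $r$-uniform hypergraph $G$. Given $X$, each $r$-subset of $V$ is a hyperedge independently, with probability $a/\binom n{r-1}$ if it is monochromatic and $b/\binom n{r-1}$ otherwise. The degree and strength parameters are
$$d=\frac{a-b+2^{r-1}b}{2^{r-1}},\qquad \lambda=\frac{a-b}{a-b+2^{r-1}b}.$$
Write $R(\sigma,\tau)=\frac1n\sum_i\sigma_i\tau_i$. *Weak recovery* is possible if some estimator $\widehat X$ satisfies $|R(\widehat X,X)|\ge c$ asymptotically almost surely (a.a.s.), for a constant $c>0$.

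The KS threshold is $(r-1)d\lambda^2=1$. For $r=2$ it is the weak recovery threshold [Mas14, MNS15, MNS18]. For all $r$, weak recovery is possible above it [PZ21, SZ22]. It is tight for $r=3,4$ [GP23, Gu26]. Gu and Pandey [GP24, Theorem 1] proved that for $r\le6$ and $d\ge d_0(r)$, weak recovery is impossible when $(r-1)d\lambda^2\le1$. They also proved that weak recovery is possible if
$$\frac dr\, d_{\mathrm{KL}}\Big(\lambda+\frac{1-\lambda}{2^{r-1}}\,\Big\|\,\frac1{2^{r-1}}\Big)>\log2, \tag{1}$$
where $d_{\mathrm{KL}}$ is the binary Kullback-Leibler divergence. For $r\ge7$ and large $d$, condition (1) reaches below the KS threshold.

The known algorithms at the KS threshold count paths. The estimator behind (1) only counts monochromatic hyperedges, so we expect it to tolerate changes that make the communities more pronounced. It nevertheless beats the KS threshold. This suggests that in hypergraphs, or at large degree, such tolerance might cost nothing. We ask whether that is so.

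### 1.2 Monotone adversaries

We use the semirandom model of [BS95, FK01]. A *monotone adversary* sees $(X,G)$ and outputs a hypergraph $G'$. If $a>b$, it may add monochromatic hyperedges and delete the others. If $a<b$, it may delete monochromatic hyperedges and add the others. *Semirandom weak recovery* is possible if one estimator achieves weak recovery from $G'$ for every monotone adversary.

For $r=2$, [MPW16] proved that the semirandom threshold is strictly above the KS threshold. Their adversary acts on vertices of degree two, which are exponentially rare when $d$ is large. Their proof also uses the exact threshold of the corresponding tree model. In the other direction, semidefinite programs succeed in the semirandom model once $d\lambda^2$ exceeds a large constant [MPW16, MMV16]. Without an adversary they come within a factor $1+o_d(1)$ of the KS threshold [MS16].

Our main result is that tolerance of monotone adversaries costs a constant factor.

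**Theorem 1 (Semirandom lower bound).** *For every $r\ge2$ and $\rho\ge1$ there exists $\kappa=\kappa(r,\rho)>0$ with the following property. Let $a,b>0$ satisfy $1/\rho\le a/b\le\rho$, and suppose that weak recovery is impossible for $\mathrm{HSBM}(n,r,a,b)$. Then there is a monotone adversary for $\mathrm{HSBM}(n,r,(1+\kappa)a,(1+\kappa)b)$ from whose output weak recovery is impossible, even if its strategy is known.*

Scaling $a$ and $b$ preserves $\lambda$, so the critical degree grows by a factor of at least $1+\kappa$. Near the threshold, $a/b\to1$ as $d\to\infty$. Hence a single $\kappa(r)$ works for all large degrees. Some condition on $a/b$ is necessary (Section C.2).

Our second result confirms that counting monochromatic hyperedges tolerates the adversary.

**Theorem 2 (Semirandom upper bound).** *If (1) holds, then semirandom weak recovery is possible.*

Together these determine on which side of the KS threshold the semirandom threshold lies at large degree.

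**Corollary 3 (Comparison with the KS threshold).** *For every $r\ge2$ there exist $\kappa>0$ and $d_0$ such that the following hold for $d\ge d_0$.*

1. *If $r\le6$ and $(r-1)d\lambda^2\le1+\kappa$, then semirandom weak recovery is impossible.*
2. *If $r\ge7$ and $(r-1)d\lambda^2\ge1-\kappa$, then semirandom weak recovery is possible.*

Finally, the constant $\kappa$ in Theorem 1 must decay exponentially in $r$. Define
$$w_0(r)=\frac{2r\log2}{2^{r-1}-1}.$$

**Theorem 4 (Asymptotic bounds).** *There is an absolute constant $C$ such that the following hold for all $r\ge2$, $\epsilon>0$ and $d\ge d_0(r,\epsilon)$.*

1. *If $d\lambda^2\ge w_0+\epsilon$, then semirandom weak recovery is possible.*
2. *If $d\lambda^2\le(1-C2^{-r/2})w_0$, then weak recovery is impossible even without an adversary.*

Part 2 also removes the factor $\Theta(r)$ between the two bounds of [GP24, Theorem 3]. Table 1 summarizes the large-degree picture.

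| | no adversary | monotone adversary | ratio of thresholds |
|---|---|---|---|
| $2\le r\le6$ | equal to KS | above KS | at least $1+\kappa(r)$ |
| $r\ge7$ | below KS | below KS | between $1+\kappa(r)$ and $1+O(2^{-r/2})$ |

*Table 1: Weak recovery thresholds at large degree. The first column is from [GP24] and the earlier work cited above.*

We now describe the proof of Theorem 1. Consider a vertex whose hyperedges strongly suggest the wrong label. An observer who roughly knows the other labels puts it in the wrong community, where it fits very well. Such a vertex is therefore evidence that communities exist. Our adversary turns some of its misleading hyperedges into truthful ones, after which it fits less well. The idea of editing misleading neighborhoods comes from [MPW16].

To keep the edits independent, we assign each hyperedge to one of its vertices. The hyperedges assigned to a vertex form its *star*. We then track the divergence between the planted model and the model without communities. Suppose the rest of the hypergraph reveals a typical label through a channel of $\chi^2$-information $q$. We show that an edit of size $\eta$, together with an increase in degree by a factor $1+2\kappa$, changes the contribution of one star by at most
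$$\big(-c\eta+C\eta^2+C\kappa\big)\,q^2 .$$
This bound holds for every channel that can arise, with constants independent of $d$. We can therefore replace the stars one at a time without knowing which channel does arise, or whether the phase transition is continuous.

### 1.3 Organization

Section 2 proves Theorem 1, and Section 3 proves Theorem 2. Section A contains the proofs of the lemmas stated in Section 2. Section B proves Corollary 3 and Theorem 4. Section C discusses related work and open questions.

## 2 Semirandom lower bound

### 2.1 Preliminaries

Asymptotic notation refers to $n\to\infty$ with all other parameters fixed. Let $w=d\lambda^2$ and
$$f(x_1,\dots,x_r)=2^{r-1}\mathbf 1\{x_1=\dots=x_r\}-1=\sum_{T}\prod_{j\in T}x_j,$$
where $T$ ranges over the nonempty subsets of $[r]$ of even size. Then $d(1+\lambda f)$ equals $a$ on monochromatic tuples and $b$ on the others.

Write $\bar\sigma=\frac1n\sum_i\sigma_i$, and call $\sigma$ *almost balanced* if $|\bar\sigma|\le n^{-0.4}$. For almost balanced $\sigma$ and $\tau$,
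$$\frac1{rn^{r}}\sum_{e\in V^r}f(\sigma_e)f(\tau_e)=\xi(R(\sigma,\tau))+o(1),\qquad \xi(q)=\frac{(1+q)^r+(1-q)^r-2}{2r}. \tag{2}$$

Given $X$, a *plain star of degree $d$* at a vertex $i$ is a Poisson point process on $V^{r-1}$ with intensity $\frac dr n^{1-r}(1+\lambda f(X_i,X_e))$ at $e$. We call $i$ the *head*, the points *edges*, and their entries *tails*. The *reference law* $Q_d$ is the law of this process when $\lambda=0$. The density of a plain star with respect to $Q_d$ is
$$\exp\Big(-\frac{d\lambda}r\big((1+X_i\bar X)^{r-1}-1\big)\Big)\cdot\ell,\qquad \ell=\prod_{e}\big(1+\lambda f(X_i,X_e)\big). \tag{3}$$

Place conditionally independent plain stars at all vertices. Let $\Pi$ be the hypergraph of all $r$-sets formed by a head and one of its edges. Given $X$, the $r$-sets appear in $\Pi$ independently, with $1+O(1/n)$ times their HSBM probabilities. So the laws of $(X,\Pi)$ and $(X,G)$ have squared Hellinger distance $O(1/n)$. In expectation, only $O(1)$ edges are lost as duplicates or because of repeated vertices.

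Let $F(d)$ be the KL divergence of the law of the $n$ stars, with $X$ averaged out, from $Q_d^{\otimes n}$. Links between this divergence and weak recovery are well known [CKPZ18, MSS24]. We need the following forms.

**Lemma 5 (Divergence and recovery).** *Let $a,b>0$ and $a\ne b$.*

1. *Let $\mathcal G$ be an observation from which weak recovery is possible. Let $\mathcal G'$ consist of plain stars of degree $d'>0$ at all vertices, independent of $\mathcal G$ given $X$. Then $\mathbb E\,\mathrm{KL}(P_{\mathcal G'|\mathcal G}\,\|\,Q_{d'}^{\otimes n})=\Omega(n)$.*
2. *If $F(d)=\Omega(n)$, then weak recovery is possible for $\mathrm{HSBM}(n,r,a,b)$.*
3. *If $w\le4^{-r}/3$, then $F(d)=O(1)$.*

The proof is in Section A.1.

In Sections 2.2–2.4 and A.2–A.5 we assume
$$1/\rho\le a/b\le\rho,\qquad 4^{-r}/9\le w\le2r. \tag{4}$$
In those sections, $c$ and $C$ denote positive constants that depend only on $r$ and $\rho$. Note that $1/\rho\le1+\lambda f\le\rho$.

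### 2.2 The adversary

An edge of the star at $i$ is *supporting* if all its tails have label $\operatorname{sgn}(\lambda)X_i$. It is *opposing* if all its tails have the other label. For either sign of $\lambda$, replacing an opposing edge by a supporting edge is a monotone change.

Let $N_+$ and $N_-$ be the numbers of supporting and opposing edges. Given $X$, they are independent Poisson variables with means $\alpha_\pm(X)=\alpha_\pm\cdot(1\pm\operatorname{sgn}(\lambda)X_i\bar X)^{r-1}$, where
$$\alpha_+=\frac{\max(a,b)}{r2^{r-1}},\qquad \alpha_-=\frac{\min(a,b)}{r2^{r-1}}.$$
By (4),
$$c\le\lambda^2\alpha_\pm\le C,\qquad |\lambda|(\alpha_+-\alpha_-)=w/r\le2. \tag{5}$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For a constant $K\ge12$, define
$$\psi(k_+,k_-)=\frac1{|\lambda|}\,\chi\big(|\lambda|(k_+-\alpha_+)\big)\,\chi\big(|\lambda|(k_--\alpha_-)-K\big),$$
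$$u=\frac{N_+}{\alpha_+}\,\psi(N_+-1,N_-)-\frac{N_-}{\alpha_-}\,\psi(N_+,N_--1).$$
Thus $\psi$ selects stars whose number of opposing edges is too large by order $K$ standard deviations. If $|\bar X|\le n^{-1/3}$, define $u_X$ like $u$, with $\alpha_\pm(X)$ in the two denominators. Otherwise set $u_X=0$.

For a plain star $Y$ and an integrable function $\Phi$, the Mecke formula for Poisson processes gives, when $|\bar X|\le n^{-1/3}$,
$$\mathbb E[u_X\Phi(Y)\mid X]=\mathbb E\big[\psi(N_+,N_-)\big(\Phi(Y+e_+)-\Phi(Y+e_-)\big)\,\big|\,X\big]. \tag{6}$$
Here $e_+$ and $e_-$ are fresh supporting and opposing edges. The same identity holds with $u$ for any Poisson process in which $N_\pm$ have means $\alpha_\pm$.

**Lemma 6 (Properties of the tilt).** *There exists $C_K$, depending only on $r,\rho,K$, such that the following hold.*

1. *We have $|u|\le C_K$. Changing $N_+$ or $N_-$ by one changes $u$ by at most $C_K|\lambda|$.*
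2. *If $N_\pm$ are independent Poisson variables with means $\alpha_\pm$, then $|\lambda|\,\mathbb E\psi(N_+,N_-)\ge1/C_K$.*
3. *Let $0<\eta\le1/(4C_K)$ and let $n$ be large. Then $1+\eta u_X$ is a probability density with respect to the law of a plain star given $X$. A star with this density can be obtained from a plain star by replacing opposing edges with supporting edges.*

The proof is in Section A.2. We call a star with this density *tilted*.

The adversary for degree $(1+\kappa)d$ works as follows.

1. It samples plain stars of degree $(1+\kappa)d$ from their conditional law given $X$ and $\Pi=G$.
2. It splits each star at random into plain stars of degrees $d$ and $\kappa d$.
3. It converts the first part into a tilted star, independently at each vertex.
4. It outputs the resulting hypergraph $\Pi$.

This adversary is monotone. For the analysis, define a *treated star* to be a pair consisting of a tilted star of degree $d$ and a conditionally independent plain star of degree $2\kappa d$. Its reference law is $Q_d\otimes Q_{2\kappa d}$. Let $\widetilde F$ be the analogue of $F(d)$ when every vertex carries a treated star.

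### 2.3 Comparison of single stars

Let $\nu$ and $\mu$ be probability measures on $[-1,1]$ with mean zero, and let $q=\int\theta^2\,d\nu$. They represent the laws of the posterior means of a tail and of the head. We do not assume that they are symmetric. We call $(\nu,\mu)$ *$(M,\delta)$-admissible* if
$$\int\theta^2\,d\mu\le2q,\qquad \mu(|\theta|>\tanh M)\le\delta.$$

Consider the following experiment. Take one head, a first group of $\mathrm{Pois}(d/r)$ edges, and a second group of $\mathrm{Pois}(2\kappa d/r)$ edges. Each edge has its own $r-1$ tails. Independently attach $\theta_0\sim\mu$ to the head and $\theta_j\sim\nu$ to each tail. Given these numbers, draw independent $\pm1$ labels with these means, and write $\langle\cdot\rangle$ for the expectation over this last step. Without conditioning on the $\theta_j$, the labels are i.i.d. uniform.

Let $\ell$ and $\ell'$ be the products in (3) over the two groups, and compute $u$ from the first group. Define
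$$\tilde\ell=\ell\,(1+\eta u)\,\ell',\qquad \mathcal I_{\nu,\mu}(\phi)=\mathbb E\big[\langle\phi\rangle\log\langle\phi\rangle\big].$$

**Lemma 7 (First-order estimate).** *There exists $\delta=\delta(r,\rho)>0$ with the following property. For every $M$ there exist $K$ and $c_1>0$, depending only on $r,\rho,M$, such that every $(M,\delta)$-admissible pair satisfies*
$$\mathbb E\big[\langle\ell u\rangle\log\langle\ell\rangle\big]\le-c_1q^2.$$

**Lemma 8 (Second-order estimate).** *For $\kappa\le1$, every admissible pair satisfies*
$$\mathbb E\frac{\langle\tilde\ell-\ell\rangle^2}{\langle\ell\rangle}\le C(\eta^2C_K^2+\kappa)\,q^2.$$

The proofs are in Sections A.3 and A.4.

**Proposition 9 (Star comparison).** *Let $\delta,M,K$ be as in Lemma 7. There exist $\eta\in(0,1/(4C_K)]$ and $\kappa\in(0,1]$, depending only on $r,\rho,M$, such that $\mathcal I_{\nu,\mu}(\tilde\ell)\le\mathcal I_{\nu,\mu}(\ell)$ for every $(M,\delta)$-admissible pair.*

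*Proof.* For $x>0$ and $y\ge-x$,
$$(x+y)\log(x+y)\le x\log x+y(1+\log x)+y^2/x.$$
Apply this with $x=\langle\ell\rangle$ and $y=\langle\tilde\ell-\ell\rangle$. For either label of the head, $\ell'$ averages to $1$ over the second group. Also $\mathbb E[\ell u]=0$ by (6). Therefore Lemmas 7 and 8 give
$$\mathcal I_{\nu,\mu}(\tilde\ell)-\mathcal I_{\nu,\mu}(\ell)\le\big(-c_1\eta+C\eta^2C_K^2+C\kappa\big)q^2.$$
Choose $\eta$ small, and then $\kappa$ small. ∎

### 2.4 Interpolation

Let $T$ be uniform on $\{0,\dots,\lfloor\sqrt n\rfloor-1\}$. Reveal $T$ i.i.d. uniform vertices together with their labels, and call this observation the *pins*.

Put treated stars at $1,\dots,i$ and plain stars of degree $d$ at the other vertices. Let $F_i$ be the expected divergence of their law given the pins from the product of the reference laws. The pins carry at most $\sqrt n$ bits about $X$, so
$$F_0=F(d)+o(n),\qquad F_n=\widetilde F+o(n). \tag{7}$$

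**Lemma 10 (Limit of one step).** *For every $\delta>0$ there exists $M=M(r,\rho,\delta)$ such that the following holds for all $K$, all $\eta\le1/(4C_K)$ and all $\kappa\le1$. Every sequence of pairs $(n,i)$ with $n\to\infty$ and $i\in[n]$ has a subsequence along which*
$$F_i-F_{i-1}\to\mathbb E\big[\mathcal I_{\nu,\mu}(\tilde\ell)-\mathcal I_{\nu,\mu}(\ell)\big],$$
*where $(\nu,\mu)$ is a random pair that is almost surely $(M,\delta)$-admissible.*

The proof is in Section A.5. Since $M$ does not depend on $K$, we can fix the constants in the following order: $\delta$ by Lemma 7, $M$ by Lemma 10, $K$ by Lemma 7, and $\eta,\kappa$ by Proposition 9. All of them depend only on $r$ and $\rho$.

**Proposition 11 (Comparison of divergences).** *With these constants, $\widetilde F\le F(d)+o(n)$.*

*Proof.* Lemma 10 and Proposition 9 give $\limsup_n\max_i(F_i-F_{i-1})\le0$. Sum over $i$ and use (7). ∎

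### 2.5 Finishing the proof

*Proof of Theorem 1.* The case $a=b$ is trivial. If $w>2r$, then (1) holds by Pinsker's inequality, so the hypothesis of the theorem fails. If $w<4^{-r}/9$, then $F(3d)=O(1)$ by Lemma 5(3). Lemma 5(1) and the chain rule then rule out weak recovery at degree $(1+\kappa)d\le2d$, without any adversary. We may therefore assume (4).

Suppose that weak recovery is possible from the output of the adversary of Section 2.2. Split the second part of each treated star at random into two plain stars of degree $\kappa d$. This does not change $\widetilde F$. Let $\mathcal G'$ consist of one of these two stars at each vertex, and let $\mathcal G$ consist of everything else.

Up to an error $o(1)$ in total variation, the output of the adversary is a function of $\mathcal G$. So Lemma 5(1) and the chain rule give $\widetilde F=\Omega(n)$. Proposition 11 gives $F(d)=\Omega(n)$. By Lemma 5(2), weak recovery is possible for $\mathrm{HSBM}(n,r,a,b)$, which is a contradiction. ∎

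## 3 Semirandom upper bound

We combine a one-sided form of the union bound of [BMNN16, GP24] with the monotonicity argument of [FK01].

*Proof of Theorem 2.* Let $N_G(\sigma)$ be the number of hyperedges of $G$ that are monochromatic under $\sigma$. The estimator returns an almost balanced $\widehat X$ that maximizes $\operatorname{sgn}(\lambda)N_{G'}$.

For every $\sigma$, a monotone edit cannot decrease $\operatorname{sgn}(\lambda)(N(X)-N(\sigma))$. Since $X$ is a.a.s. almost balanced, it follows that
$$\operatorname{sgn}(\lambda)N_G(\widehat X)\ge\operatorname{sgn}(\lambda)N_G(X) \tag{8}$$
in the original hypergraph, whatever the adversary does.

Generate $G$ from plain stars. Condition on an almost balanced $X$ and on the total number $m=(1+o(1))dn/r$ of edges. The edges, together with their heads, are then i.i.d. By (2), each is monochromatic under an almost balanced $\sigma$ with probability $p(R(\sigma,X))+o(1)$, where
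$$p(R)=2^{1-r}\big(1+\lambda r\xi(R)\big).$$
In particular, $N_G(X)=(p(1)+o(1))m$ a.a.s.

Condition (1) says that $\frac dr d_{\mathrm{KL}}(p(1)\|p(0))>\log2$. By continuity and the Chernoff bound, there is $\epsilon>0$ with the following property. For each almost balanced $\sigma$ with $|R(\sigma,X)|\le\epsilon$, the probability that its fraction of monochromatic edges deviates as far as $p(1)+o(1)$ is at most $2^{-n}e^{-\epsilon n}$. By a union bound, a.a.s. no such $\sigma$ satisfies (8). Hence $|R(\widehat X,X)|>\epsilon$ a.a.s. ∎

## A Semirandom lower bound

### A.1 Divergence and recovery

Let $L_\sigma$ be the product over all heads of the densities (3), evaluated at labels $\sigma$. Let $Z=2^{-n}\sum_\sigma L_\sigma$ and $Q=Q_d^{\otimes n}$. Then $F(d)=\mathbb E\log Z$, and
$$\mathbb E_Q[L_\sigma L_\tau]=\exp\Big(\frac{nw}{rn^r}\sum_{e\in V^r}f(\sigma_e)f(\tau_e)\Big). \tag{9}$$

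*Proof of Lemma 5.* **Part 1.** Let $\sigma$ be the estimate computed from $\mathcal G$, and let $R=R(\sigma,X)$. For $0<t\le1$, define
$$\Phi=t\operatorname{sgn}(\lambda)\sum_i\sum_{e}\sigma_i\sigma_{e_1},$$
where $e$ ranges over the star of $\mathcal G'$ at $i$. Expanding $f$ and using $\bar X\to0$ gives
$$\mathbb E\Phi=\frac{d'n}r\,t\,\mathbb E\big[\operatorname{sgn}(\lambda)\bar\sigma^2+|\lambda|R^2\big]+o(n).$$
For fixed $\sigma$, under the reference law,
$$\log\mathbb E e^\Phi=\frac{d'n}r\big(\cosh t-1+\operatorname{sgn}(\lambda)\bar\sigma^2\sinh t\big).$$
By the Donsker-Varadhan inequality, the divergence is at least $\frac{d'n}r(t|\lambda|\mathbb ER^2-t^2)-o(n)$. Take $t$ small.

**Part 2.** Adding one edge changes $\log Z$ by $O(1)$. Flipping one label changes $\mathbb E[\log Z\mid X]$ by $O(1)$. The Poisson Poincaré inequality and the Efron-Stein inequality therefore give $\operatorname{Var}\log Z=O(n)$. Hence $Z\ge e^{\gamma n}$ a.a.s. for some $\gamma>0$.

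Let $A$ be the set of almost balanced $\sigma$ with $|R(\sigma,X)|\le\epsilon$. For almost balanced $X$, (2) and (9) give
$$\mathbb E\Big[2^{-n}\sum_{\sigma\in A}L_\sigma\,\Big|\,X\Big]\le e^{nw\xi(\epsilon)+o(n)}.$$
For small $\epsilon$, the posterior mass of $A$ thus tends to zero in probability. A posterior sample is marginally uniform, so it is a.a.s. almost balanced. Hence it achieves weak recovery.

Finally, omit from $L_\sigma$ the edges that are lost in $\Pi$. This changes all posterior probabilities by a factor that is bounded in probability. The resulting sampler uses only the hypergraph and still succeeds.

**Part 3.** The average $n^{-r}\sum_ef(\sigma_e)f(\tau_e)$ is a sum of at most $4^r$ monomials in $R(\sigma,\tau),\bar\sigma,\bar\tau$, each of degree at least two. For independent uniform $\sigma$ and $\tau$, each of these three variables is a mean of $n$ independent signs. By (9),
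$$e^{F(d)}\le\mathbb E_QZ^2\le3\,\mathbb E\exp(4^rwn\bar\sigma^2)\le3(1-2\cdot4^rw)^{-1/2}.\qquad∎$$

### A.2 Properties of the tilt

*Proof of Lemma 6.* **Part 1.** Write
$$\begin{aligned}u={}&\frac{N_+-\alpha_+}{\alpha_+}\psi(N_+-1,N_-)-\frac{N_--\alpha_-}{\alpha_-}\psi(N_+,N_--1)\\&+\big[\psi(N_+-1,N_-)-\psi(N_+,N_--1)\big].\end{aligned}$$
View each of the three terms as a function of $y_\pm=|\lambda|(N_\pm-\alpha_\pm)$. By (5), the first two are bounded and Lipschitz, with constants depending only on $r,\rho,K$. The same holds for the third, which is a difference quotient of $\chi(y_+)\chi(y_--K)$.

**Part 2.** It suffices to bound $\mathbb P(|y_+|\le1)$ and $\mathbb P(|y_--K|\le1)$ from below. For small $|\lambda|$, this follows from (5) and the central limit theorem. For $|\lambda|$ bounded away from zero, $\alpha_\pm$ lie in a compact subset of $(0,\infty)$. Since $|\lambda|\le1$, each of the two ranges for $N_\pm$ then contains a non-negative integer of bounded size.

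**Part 3.** When $|\bar X|\le n^{-1/3}$, we have $u_X=u+o(1)$ uniformly. So $|\eta u_X|\le1/2$ for large $n$.

Apply (6) to functions of $N_++N_-$. This shows that the tilt has total mass one and preserves the law of $N_++N_-$. Next apply (6) to $\mathbf 1\{N_++N_-=m,\ N_+\ge j\}$. This shows that, given the sum, the tilt makes $N_+$ stochastically larger.

The tilt does not affect the law of the star given $(N_+,N_-)$. We may therefore couple the counts monotonically, delete the required number of opposing edges at random, and add as many fresh supporting edges. ∎

### A.3 First-order estimate

*Proof of Lemma 7.* If $q=0$, then $\langle\ell\rangle=1$ and there is nothing to prove. Assume $q>0$.

**One edge.** For an edge with tail parameters $\theta_1,\dots,\theta_{r-1}$, define
$$P_\pm=\prod_j(1\pm\theta_j),\qquad D=\frac{P_+-P_-}2,\qquad A_\pm=1+\lambda(P_\pm-1),\qquad h=\frac12\log\frac{A_+}{A_-}.$$
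The number $A_s$ is the average of $1+\lambda f$ when the head has label $s$. So $A_\pm\in[1/\rho,\rho]$, and $h=\lambda D/A_*$ for some $A_*\in[1/\rho,\rho]$. Moreover,
$$|h-\lambda D|\le C\lambda^2\big((P_+-1)^2+(P_--1)^2\big). \tag{10}$$

All integrals below are with respect to $\nu^{\otimes(r-1)}$. We have $\int P_\pm=1$, $\int P_\pm^2=(1+q)^{r-1}$ and $\int P_+P_-=(1-q)^{r-1}$. Hence
$$\int D=\int(P_++P_-)D=0,\qquad cq\le\int D^2\le Cq,\qquad\int(P_\pm-1)^2\le Cq. \tag{11}$$

Let $\nu_\pm$ be the probability measure with density $P_{\pm\operatorname{sgn}\lambda}$. Then $\nu_+-\nu_-$ has density $2\operatorname{sgn}(\lambda)D$. We claim that
$$\tfrac12|\lambda|q\le\pm\mathbb E_{\nu_\pm}h\le C|\lambda|q,\qquad \mathbb E_{\nu_\pm}h^2\le C\lambda^2q. \tag{12}$$
The upper bounds follow from (10), (11) and $|h|\le C|\lambda D|$. For the lower bound, the reflection $\theta\mapsto-\theta$ lets us consider only $\nu_-$. Since $\log x\le x-1$,
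$$\mathbb E_{\nu_-}\log A_+\le\lambda\big((1-\operatorname{sgn}(\lambda)q)^{r-1}-1\big)\le-|\lambda|q.$$
Now fix all coordinates except $\theta_j$, and put $y=1-\operatorname{sgn}(\lambda)\theta_j$. Then $P_{-\operatorname{sgn}\lambda}\log A_-$ is a non-negative multiple of $y\log(\beta_0+\beta_1y)$, with $\beta_0>0$ and $\beta_1\ge0$. This function is convex. Jensen's inequality in each coordinate gives $\mathbb E_{\nu_-}\log A_-\ge0$, which proves (12).

**Reduction to a sign estimate.** Let $\mathbb E^*$ denote expectation in the experiment of Section 2.3, reweighted by $\ell$. The quantity to be bounded is $\mathbb E^*[u\log\langle\ell\rangle]$.

Under $\mathbb E^*$, the head label $s$ and the parameter $\theta_0$ have joint law $\frac{1+s\theta_0}2\mu(d\theta_0)$. Given $s$, the edges are independent of $\theta_0$ and fall into three independent classes:

- $\mathrm{Pois}(\alpha_+)$ supporting edges, with parameters drawn from $\nu_s$;
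- $\mathrm{Pois}(\alpha_-)$ opposing edges, with parameters drawn from $\nu_{-s}$;
- the remaining edges, whose parameters form a Poisson process with intensity $\frac br\big(1-2^{1-r}(P_++P_-)\big)\nu^{\otimes(r-1)}$.

Let $h_0=\operatorname{arctanh}\theta_0\in[-\infty,\infty]$, and let $S$ be the sum of $h$ over all edges. Adding an edge multiplies $\langle\ell\rangle$ by
$$A(m)=\tfrac12(A_++A_-)+\lambda Dm,\qquad m=\tanh(h_0+S).$$
Set $g(m)=\operatorname{sgn}(\lambda)\int D\log A(m)$. By (6),
$$\mathbb E^*[u\log\langle\ell\rangle]=2\,\mathbb E^*\big[\psi(N_+,N_-)\,s\,g(m)\big].$$
We may subtract $g(0)$ from $g(m)$, because $s$ is uniform and independent of $(N_+,N_-)$. Define
$$\Gamma(x)=\frac{g(\tanh x)-g(0)}{|\lambda|q}.$$
Since $g'(m)=|\lambda|\int D^2/A(m)$,
$$\Gamma(0)=0,\qquad c\operatorname{sech}^2x\le\Gamma'(x)\le C\operatorname{sech}^2x. \tag{13}$$
By Lemma 6(2), it suffices to prove that
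$$J:=\mathbb E^*\big[s\,\Gamma(h_0+S)\mid N_+,N_-\big]\le-cq\quad\text{whenever }\psi(N_+,N_-)>0. \tag{14}$$

Fix such counts and put $k=N_--N_+$. By (5) and $K\ge12$, we have $K/2\le|\lambda|k\le2K$ and $N_+\le C\lambda^{-2}$.

Given $s$, write $S$ as $S_0$ plus $k$ terms drawn from $\nu_{-s}$. Here $S_0$ contains $N_+$ terms from $\nu_+$, $N_+$ terms from $\nu_-$, and all terms of the third class. The law of $S_0$ does not depend on $s$. By (11), the contributions of $\lambda D$ to its mean cancel. So (10) and (11) give
$$|\mathbb ES_0|\le Cq,\qquad\operatorname{Var}S_0\le Cq. \tag{15}$$

We now distinguish two cases, using a constant $M_1$ that depends only on $r,\rho,M$.

**Case $Kq\ge M_1$.** By (12) and (15), given $s$, the variable $sS$ has mean at most $Cq-Kq/4$ and variance at most $CKq$. For large $K$ the mean is at most $-Kq/8$. By Chebyshev's inequality, we can choose $M_1$, independently of $K$, so that $sS\le-M-1$ with probability at least $1-\delta$.

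By admissibility, $s(h_0+S)\le-1$ with probability at least $1-2\delta$. Hence (13) gives $J\le-c(1-2\delta)+2C\delta$. We fix $\delta=\delta(r,\rho)\le1/4$ so that this is at most $-c/2$. Since $q\le1$, (14) follows.

**Case $Kq<M_1$.** Let $S^\pm$ have the law of $S$ given $s=\pm1$, and let $\theta_0\sim\mu$ be independent of them. Then
$$\begin{aligned}J={}&\tfrac12\mathbb E\big[\Gamma(h_0+S^+)-\Gamma(h_0+S^-)\big]\\&+\tfrac12\mathbb E\big[\theta_0\big(\Gamma(h_0+S^+)+\Gamma(h_0+S^-)\big)\big].\end{aligned}$$
We have $\mathbb E\theta_0=0$ and $|\Gamma(h_0+x)-\Gamma(x)|\le C|\theta_0|$. So the second term is at most $C\,\mathbb E\theta_0^2\le Cq$.

In the first term, pass from $S^-$ to $S^+$ by changing the law of the $k$ extra summands from $\nu_+$ to $\nu_-$, one at a time. Let $U$ be $h_0$ plus all summands other than the one being changed. Since $\int D=0$, this change contributes
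$$-\mathbb E\int\operatorname{sgn}(\lambda)D\,\big(\Gamma(U+h)-\Gamma(U)\big)\le-c|\lambda|q\;\mathbb E\operatorname{sech}^2U.$$
The inequality uses $h=\lambda D/A_*$, $|h|\le\log\rho$, (11) and (13).

By (12) and (15), the sum of the edge terms in $U$ has second moment at most $C(M_1+M_1^2)$. Also $|h_0|\le M$ with probability at least $3/4$. Hence $\mathbb E\operatorname{sech}^2U$ is bounded below by a positive constant independent of $K$. Summing over the $k$ changes gives
$$J\le-c'Kq+Cq,\qquad c'=c'(r,\rho,M)>0.$$
Taking $K$ large proves (14). ∎

### A.4 Second-order estimate

*Proof of Lemma 8.* Let $\phi$ be a function of the labels that is invariant under a global sign flip. Suppose that it has mean zero given the number of edges in each group. Its Fourier expansion then involves only sets $B$ with $|B|\ge2$. The $\theta_j$ are independent and centered, so
$$\mathbb E\langle\phi\rangle^2=\mathbb E\sum_B\widehat\phi(B)^2\prod_{j\in B}\mathbb E\theta_j^2\le2q^2\,\mathbb E\phi^2. \tag{16}$$

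Write $\tilde\ell-\ell=\ell v$, where $v=\eta u\ell'+(\ell'-1)$. Both $\ell-1$ and $\ell v$ satisfy the hypotheses of (16). For $\ell v$, use (6) with $\Phi$ a function of the number of edges.

We have $\mathbb E\ell^2=e^{w\xi(1)}\le C$. Given the head and the first group, $\ell'$ has mean $1$ and second moment $e^{2\kappa w\xi(1)}$. So the conditional second moment of $v$ is at most $\epsilon:=C(\eta^2C_K^2+\kappa)$.

On the event $\langle\ell\rangle<1/2$, use the Cauchy-Schwarz inequality $\langle\ell v\rangle^2\le\langle\ell\rangle\langle\ell v^2\rangle$. This gives
$$\begin{aligned}\mathbb E\frac{\langle\ell v\rangle^2}{\langle\ell\rangle}&\le2\,\mathbb E\langle\ell v\rangle^2+\frac\epsilon2\,\mathbb P\big(\langle\ell\rangle<\tfrac12\big)\\&\le2\,\mathbb E\langle\ell v\rangle^2+2\epsilon\,\mathbb E\langle\ell-1\rangle^2\le C\epsilon q^2.\qquad∎\end{aligned}$$

### A.5 Limit of one step

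*Proof of Lemma 10.* Let $\mathcal G$ consist of treated stars at $1,\dots,i-1$ and plain stars at $i+1,\dots,n$. Let $\mathcal D$ be $\mathcal G$ together with the pins. Put $\theta_j=\mathbb E[X_j\mid\mathcal D]$, and let $\nu_n$ be the empirical law of $\theta_1,\dots,\theta_n$.

Pass to a subsequence along which $(\nu_n,\theta_i)$ converges in distribution to some $(\nu,\theta_0)$. Let $\mu$ be the conditional law of $\theta_0$ given $\nu$. The mean of $\nu_n$ is $\mathbb E[\bar X\mid\mathcal D]$, so $\nu$ is almost surely centered.

**Pinning.** We use the pinning argument of [Mon08, RT12, CKPZ18]. Let $Y$ be a random variable defined jointly with $(X,\mathcal G)$, independently of the choice of pinned vertices. Let $\mathbf j=(j_1,\dots,j_m)$ be fresh uniform vertices. Then
$$I(Y;X_{\mathbf j}\mid\mathcal D,\mathbf j)\le m\,I(Y;X\mid\mathcal G)/\lfloor\sqrt n\rfloor. \tag{17}$$
To see this, reveal uniform vertices and their labels one after another. By the chain rule, the successive increments of information about $Y$ sum to at most $I(Y;X\mid\mathcal G)$. The left side of (17) is the average over $T$ of the sum of the $m$ increments that follow time $T$.

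Apply (17) repeatedly with $Y$ a single label. It follows that the posterior law of $(X_i,X_{j_1},\dots,X_{j_m})$ is within $o(1)$ of the product of its marginals, in expected total variation.

**Convergence of the increment.** By the chain rule, adding a star at $i$ to $\mathcal D$ increases the divergence by $\mathbb E[\bar L\log\bar L]$. Here the star is drawn from its reference law, and $\bar L$ is the posterior mean of its density given $\mathcal D$.

When $|\bar X|\le n^{-1/3}$, this density is $(1+o(1))\ell$ for a plain star and $(1+o(1))\tilde\ell$ for a treated star. In all cases it is at most exponential in the number of edges. Under the reference law, the tails are independent uniform vertices. By the previous paragraph and dominated convergence, we may replace the posterior by the product of its marginals.

The resulting expression is the expectation of a bounded continuous function of $(\nu_n,\theta_i)$. This proves the stated limit. It remains to check admissibility.

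**Comparing the head with a typical vertex.** Add to $\mathcal D$ a star $Y$ at $i$, now drawn according to $X$. Choose it plain or treated so that the set $V'\ni i$ of vertices with that kind of star has size at least $n/2$. Call the result $\mathcal D'$, and define $\theta'_j$ and $\nu'_n$ from it.

We have $I(Y;X\mid\mathcal G)=O(1)$. So (17) and Pinsker's inequality give $\frac1n\sum_j\mathbb E(\theta_j'-\theta_j)^2\to0$.

Let $\Phi\ge0$ be a continuous function on the probability measures on $[-1,1]$, and let $\phi$ be continuous and convex. Jensen's inequality and exchangeability within $V'$ give
$$\begin{aligned}\mathbb E[\Phi(\nu_n)\phi(\theta_i)]&\le\mathbb E[\Phi(\nu_n)\phi(\theta_i')]\\&=\mathbb E\Big[\Phi(\nu_n')\frac1{|V'|}\sum_{j\in V'}\phi(\theta'_j)\Big]+o(1).\end{aligned} \tag{18}$$

Take $\phi(\theta)=\pm\theta$. The average of $\theta_j'$ over $V'$ tends to zero in $L^2$, so $\mu$ is almost surely centered. Next take $\phi(\theta)=\theta^2$. Since $|V'|\ge n/2$, we get $\int\theta^2\,d\mu\le2q$ almost surely.

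**The head is rarely certain.** Condition on an almost balanced $X$. Let $X^j$ be $X$ with label $j$ flipped. Let $\Delta_j$ be the log-likelihood ratio between $X$ and $X^j$ of all the stars in $\mathcal D'$. We bound the $\chi^2$-divergence between the two laws of each star.

For a plain star with head other than $j$, the two intensities differ only on edges containing $j$. These have total intensity at most $Cd/n$, and the relative difference is at most $C|\lambda|$. So the divergence is at most $C/n$. For head $j$ it is at most $C$.

The tilts take values in $[1/2,3/2]$. So the divergence for a tilted star is at most $C$ times that for a plain star, plus $C\,\mathbb E(\eta u_X-\eta u_{X^j})^2$. Suppose the head is not $j$, and $t$ edges of the star contain $j$. By Lemma 6(1) and $\eta C_K\le1/4$,
$$|\eta u_X-\eta u_{X^j}|\le|\lambda|t+O(1/n)$$
for large $n$. Since $\mathbb Et^2\le Cd/n$, the same two bounds hold for tilted stars. The constant $C$ does not depend on $K$, $\eta$ or $\kappa$.

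Multiplying over all stars gives $\mathbb E[e^{\Delta_j}\mid X]\le C$. Also $\mathbb E[e^{-\Delta_j}\mid X]=1$. So there is an integer $m=m(r,\rho,\delta)$ such that
$$\mathbb E[\Xi\mid X]\le\delta/4,\qquad \Xi:=\frac1n\sum_j\tanh^{2m}(\Delta_j/2).$$
Resampling one star changes $\Delta_j$ by $O(1/n)$, unless $j$ is its head or an old or new tail. The Efron-Stein inequality therefore gives $\operatorname{Var}(\Xi\mid X)=O(1/n)$. Hence $\mathbb E(\Xi-\delta/4)_+\to0$.

If $j$ is not pinned, its posterior mean given $\mathcal D'$ and all other labels has absolute value $|\tanh(\Delta_j/2)|$. By Jensen's inequality,
$$\frac1n\sum_j(\theta'_j)^{2m}\le\mathbb E[\Xi\mid\mathcal D']+n^{-1/2}\le\delta/4+o(1)\quad\text{a.a.s.}$$
Now (18) with $\phi(\theta)=\theta^{2m}$ gives $\int\theta^{2m}\,d\mu\le\delta/2$ almost surely. Define $M$ by $\tanh^{2m}M=1/2$. Markov's inequality gives $\mu(|\theta|>\tanh M)\le\delta$. ∎

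## B Proofs of remaining results

### B.1 Asymptotic bounds

*Proof of Theorem 4(1).* As $\lambda\to0$, the divergence in (1) is asymptotic to $\frac12(2^{r-1}-1)\lambda^2$. It is bounded away from zero when $|\lambda|$ is. So (1) holds when $w\ge w_0+\epsilon$ and $d$ is large, as in [GP24]. Apply Theorem 2. ∎

*Proof of Theorem 4(2).* We truncate the second moment, following the noise conditioning used for Gaussian tensors in [PWB20]. By enlarging $C$, we may assume that $r$ is large and that
$$W:=w\xi(1)\le2(1-\gamma)\log2,\qquad\gamma=6\cdot2^{-r/2}.$$

Use the notation of Section A.1. Let $\sigma$ be a posterior sample given the stars, and let $R=R(\sigma,X)$. By the Cauchy-Schwarz inequality, every estimator satisfies $\mathbb ER(\widehat X,X)^2\le(\mathbb ER^2)^{1/2}$. It therefore suffices to show that $R\to0$ in probability.

Fix a small $\zeta=\zeta(r)>0$. Call $\tau$ *typical* if it is almost balanced and $\log L_\tau\le n(W/2+\zeta)$. For large $d$, $X$ is a.a.s. typical by the law of large numbers. The same holds for $\sigma$, which has the same joint law with the stars. Also $Z\ge1/n$ a.a.s. So, for any set $B$,
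$$\mathbb P(R\in B)\le o(1)+n\,4^{-n}\sum_{R(\tau,\tau')\in B}\mathbb E_Q\big[L_\tau L_{\tau'};\ \tau,\tau'\text{ typical}\big]. \tag{19}$$

For a pair in this sum, write $|R|=1-2x$ and $y=\xi(R)/\xi(1)$. The inequality $\frac12(2x)^r+(1-x)^r\le1$ gives $y\le(1-x)^r$.

**Case $\epsilon\le|R|\le1/2$.** The ratio $\xi(R)/R^2$ increases with $|R|$, so $y\le4(3/4)^rR^2$. By (2), (9) and Hoeffding's inequality, these pairs contribute to (19) with exponential rate at most $Wy-R^2/2\le-\epsilon^2/4$. This holds for every $\epsilon>0$.

**Case $|R|\ge1/2$.** For $t\in[0,1]$, the Poisson exponential formula and a Taylor expansion in $\lambda$ give
$$\frac1n\log\mathbb E_Q(L_\tau L_{\tau'})^{1-t}\le W\big((1-t)^2y-t(1-t)\big)+\zeta+o(1)$$
when $d$ is large. For typical pairs, $(L_\tau L_{\tau'})^t\le e^{nt(W+2\zeta)}$.

Take $t=y/(1+y)$, and let $H$ be the binary entropy function. Since $y\le e^{-rx}$, the exponential rate in (19) is at most $3\zeta$ plus
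$$\frac{Wy}{1+y}-\log2+H(x)\le H(x)-\Big(\gamma+(1-\gamma)\tanh\frac{rx}2\Big)\log2. \tag{20}$$
We check that (20) is negative on $[0,1/4]$, using $H(x)\le x\log(e/x)$.

Suppose first that $x\le2^{-r/4}$. Then $\frac{rx}2-x\le\tanh\frac{rx}2\le\frac12$. So (20) is at most
$$x\log\frac{2e\,2^{-r/2}}x-\frac\gamma2\log2\le(2-3\log2)\,2^{-r/2}<0.$$

For $x>2^{-r/4}$, it suffices to show that $H(x)<\log2\cdot\tanh\frac{rx}2$.

- If $rx\le1$, then $H(x)\le x(1+\frac r4\log2)$ and $\tanh\frac{rx}2\ge0.45\,rx$.
- If $1\le rx\le10$, then $H(x)\to0$ as $r\to\infty$, while $\tanh\frac{rx}2\ge0.45$.
- If $rx\ge10$, then $H(x)\le H(1/4)<0.82\log2$, while $\tanh\frac{rx}2>0.99$.

By compactness, the rate is uniformly negative once $\zeta$ is small. Hence $R\to0$ in probability. ∎

### B.2 Comparison with the KS threshold

*Proof of Corollary 3.* For Part 1, take $\kappa=\kappa(r,2)$ from Theorem 1. For large $d$, the hypothesis forces $1/2\le a/b\le2$. By [GP24, Theorem 1], weak recovery is impossible at degree $d/(1+\kappa)$ and strength $\lambda$. Apply Theorem 1.

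Part 2 follows from Theorem 4(1), because $(r-1)w_0(r)<1$ for $r\ge7$. ∎

## C Discussions

### C.1 Comparison with results for graphs

For $r=2$ we have $d\lambda^2=\frac{(a-b)^2}{2(a+b)}$. As $d\to\infty$, our results place the semirandom threshold for this quantity between $1+\kappa$ and $4\log2$. In particular, the near-optimal guarantee of [MS16] cannot be extended to monotone adversaries, by semidefinite programming or by any other method.

The KS threshold for graphs does survive a sufficiently small linear number of arbitrary edits [DdNS21]. By (6) with $\Phi=N_+$, our adversary replaces $\eta\,\mathbb E\psi$ edges per vertex on average, which is of order $\sqrt d$. At large degree this is a vanishing fraction of all hyperedges.

A related question is whether maximum likelihood reaches the optimal threshold without an adversary. For mean-field spin glasses this is the question of reentrance, studied recently in [Nis26, Pei26]. Theorem 1 concerns all estimators.

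### C.2 The condition on $a/b$

Theorem 1 fails for $b=0$. In that case every hyperedge of $G'$ is monochromatic, and $G'$ contains $G$. Above the threshold $(r-1)d=1$, the largest component of $G'$ has linear size. Labeling it $+1$ and guessing the other labels achieves weak recovery, so the two thresholds coincide.

The other extreme, $a=0$ with $r\ge3$, is planted hypergraph two-coloring. There our adversary has no opposing edges to replace, and we leave this case open.

### C.3 Further directions

**The exact semirandom threshold.** We have not determined this threshold for any model with $a,b>0$ and $a\neq b$. The constant $\kappa$ from our proof is small, and we have not tried to optimize it. Our adversary uses only a $1/r$ fraction of each neighborhood, so a stronger one should exist. It would be interesting to know whether the exponential rate $2^{-r/2}$ in Table 1 is attained.

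**More communities.** The interpolation in Section 2.4 makes little use of the binary alphabet. The main missing ingredient for block models with more than two communities is an analogue of Lemma 7.
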